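\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\be}{\boldsymbol\eta}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\sV}{\mathscr V}
\newcommand{\sH}{\mathscr H}
\newcommand{\sC}{\mathscr C}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\text{-var}}

\title{Sharp Non-Degeneracy Conditions for Pathwise Optimal Control
of Rough-Fractional Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

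\begin{document}
\maketitle

\begin{abstract}
We study the pathwise control of a rough differential equation with bounded,
sufficiently regular coefficients, in which the control enters the noise
coefficient and its fractional derivative of order $\alpha\in(0,1)$ is
penalised. We determine exactly when the problem is non-degenerate for all such
coefficients, all bounded Lipschitz running costs, all Lipschitz terminal costs
and all weakly geometric drivers of a given regularity. For drivers of finite
$p$-variation, $p\ge2$, the conditions are $\alpha>1-1/p$ and an integral test
on the penalty, which for the penalty $|u|^q$ reads $q>1/\alpha$. For
$1/p$-H\"older drivers they are $\alpha>1-1/p$ and at least linear growth of
the penalty. Under these conditions the value functional is continuous,
satisfies the dynamic programming principle, and is the unique rough viscosity
solution (defined through smooth approximation of the driver) of a fractional
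Hamilton--Jacobi--Bellman equation. This extends to its optimal range a theorem
of Cass, Crisan and Iannucci, whose hypotheses include
$\alpha>\lfloor p\rfloor/p$ and $q>p\lfloor p\rfloor$.
\end{abstract}

\section{Introduction}

In a pathwise control problem the noise is fixed before the optimisation takes
place. If the control acts on the coefficient of the noise, it can follow the
oscillations of the signal and may produce an infinite gain. We consider the
model of Cass, Crisan and Iannucci \cite{CCI}, in which this is countered by
charging for a fractional derivative of the control. The dynamics are
\begin{equation}\label{eq:dyn}
dX_s=b(X_s,\gamma_s)\,ds+\lambda(X_s,\gamma_s)\,d\bz_s,
\qquad \gamma=\gamma_0+I^\alpha u,
\end{equation}
where $\bz$ is a $p$-rough path over $\R^d$ on $[0,T]$, and
\[
I^\alpha u(s)=\int_0^T k(s-\rho)u_\rho\,d\rho,\qquad
k(s)=\frac{s^{\alpha-1}}{\Gamma(\alpha)}\ \text{ for }s>0,\qquad
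k(s)=0\ \text{ for }s\le0 .
\]
The paths $\gamma$ of this form with $u\in L^\infty([0,T],\R^\ell)$ make up the
space $AC^\alpha$. The function $u=u^\gamma$ is determined by $\gamma$ and is
called its pseudo-control.

Given a time $t$, a history $\gamma\in AC^\alpha$ and
$u\in L^\infty([t,T],\R^\ell)$, let $\nu=\nu^{t,\gamma,u}\in AC^\alpha$ agree
with $\gamma$ on $[0,t]$ and have pseudo-control $u$ afterwards. Let $X$ be the
state controlled by $\nu$ with $X_t=x$. The cost and value functionals are
\[
J(t,x,\gamma,u)=\int_t^T\bigl(f(X_s,\nu_s)+\tilde f(u_s)\bigr)ds+g(X_T),
\qquad
v^{\bz}(t,x,\gamma)=\inf_{u\in L^\infty}J(t,x,\gamma,u).
\]
We make the same assumptions on the data as \cite{CCI}:
\begin{equation}\label{eq:data}
\begin{gathered}
b\in\mathrm{Lip}_b(\R^e\times\R^\ell,\R^e),\qquad
\lambda\in C_b^{\lfloor p\rfloor+1}\bigl(\R^e\times\R^\ell,
\mathcal L(\R^d,\R^e)\bigr),\\
f\in\mathrm{Lip}_b(\R^e\times\R^\ell,\R),\qquad g\in\mathrm{Lip}(\R^e,\R).
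\end{gathered}
\end{equation}
The penalty $\tilde f:\R^\ell\to\R$ is continuous and bounded below. It need not
be convex or radial.

The degeneracy caused by a controlled noise coefficient was pointed out by
Diehl, Friz and Gassiat \cite{DFG}. They keep the control out of the rough term,
as do Friz, L\^e and Zhang \cite{FLZ} in their work on rough stochastic
equations. Allan and Cohen \cite{AC} removed the degeneracy for H\"older drivers
with $2\le p<3$ by penalising the ordinary derivative of the control with a
power $q>2(p+1)$. The fractional model is treated in \cite[Theorem~1.1]{CCI} for
non-integer $p>2$ and $\tilde f(u)\ge f_0|u|^q-C_0$. After elimination of an
auxiliary parameter, the hypotheses of that theorem are
\begin{equation}\label{eq:old}
\alpha>\frac{\lfloor p\rfloor}{p},\qquad
q>\max\Bigl\{p\lfloor p\rfloor,\ \frac1{\alpha-\lfloor p\rfloor/p}\Bigr\}.
\end{equation}
They force $\alpha>2/3$ and $q>5$, whatever the value of $p$. In
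\cite[Section~7]{CCI} the authors ask whether a weaker penalty suffices, and
whether less regular controls can be allowed.

We answer both questions for the scale $AC^\alpha$. Put
\[
\Psi(y)=\sup_{u\in\R^\ell}\bigl\{y|u|-\tilde f(u)\bigr\}\in(-\infty,\infty],
\qquad y\ge0,
\]
and consider the conditions
\begin{align}
&\alpha>1-1/p, \tag{A}\label{A}\\
&\int_0^1\Psi(s^{\alpha-1})\,ds<\infty, \tag{V}\label{V}\\
&\liminf_{|u|\to\infty}\tilde f(u)/|u|>0. \tag{H}\label{H}
\end{align}
We show that \eqref{A} and \eqref{V} are the exact conditions for the class of
drivers of finite $p$-variation, and that \eqref{A} and \eqref{H} are the exact
conditions for the class of $1/p$-H\"older drivers.

A penalty of linear growth bounds only $\|u\|_{L^1}$. Since $\alpha<1$, this
bounds neither the supremum nor any variation norm of $\gamma$, so the estimates
of \cite{AC,CCI} cannot be used. Our main estimate controls the state by a power
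less than one of an $L^1$-Besov seminorm of $\gamma$. A second estimate bounds
this seminorm by the penalty. Under \eqref{V} it does so after an arbitrary
change of time, which reduces drivers of finite $p$-variation to H\"older
drivers.

Several ingredients come from earlier work. The notion of solution and the
analysis of Euler remainders are due to Davie \cite{Davie}. The solvability of
mixed rough and Young equations under complementary regularity is classical
\cite[Chapter~12]{FV}; what we need in addition is the form of the bounds.
H\"older integrators are paired with $L^1$-based fractional norms in
\cite{Zahle}, and rough analysis in Besov spaces is developed in \cite{FS}. For
Young functions, \eqref{V} is the growth condition at infinity that governs the
boundedness of fractional Orlicz--Sobolev functions \cite{ACPS}. For powers, our
second estimate is close to the variation embedding of \cite{FV06}. The
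viscosity framework is that of \cite{CCI}, which rests on \cite{CFO,G20,G24}.
Uniqueness is proved in \cite{CCI,G24} under an additional Lipschitz property,
called (L) there, which we do not need for the present equation. For coinvariant
derivatives of integer order, uniqueness among continuous solutions is studied
in \cite{G26}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:rde} contains
the estimates for the state equation. In Section~\ref{sec:nondeg} we prove that
the conditions above are sufficient and necessary for non-degeneracy.
Section~\ref{sec:value} treats dynamic programming and continuity, and
Section~\ref{sec:hjb} the Hamilton--Jacobi--Bellman (HJB) equation. The proof of
existence and stability for the state equation is in the appendix.

In the following statement, $\sV^p$ and $\sH^p\subset\sV^p$ denote the
continuous weakly geometric rough paths of finite $p$-variation and of finite
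$1/p$-H\"older norm, respectively. We write
$\|\gamma\|_r=\|\gamma\|_\infty+\|\gamma\|_{r\var}$.

\begin{theorem}[Summary of the main results]\label{thm:main}
Let $p\ge2$ and $0<\alpha<1$, and let $\tilde f$ be continuous and bounded
below.

\smallskip\noindent
{\rm I. Sufficiency.} Assume \eqref{eq:data}, \eqref{A} and one of the
following:
\begin{itemize}
\item the \emph{variation case}: $\sC=\sV^p$ and \eqref{V} holds;
\item the \emph{H\"older case}: $\sC=\sH^p$ and \eqref{H} holds.
\end{itemize}
Fix $r$ with $1/\alpha<r<p/(p-1)$ and equip $AC^\alpha$ with $\|\cdot\|_r$.
Then the following hold for drivers in $\sC$.
\begin{enumerate}
\item[(i)] The state equation has a unique solution for every initial condition
and every bounded pseudo-control.
\item[(ii)] If $\|\gamma\|_r,\|\nu\|_r,\|\bz\|_\sC,\|\be\|_\sC\le L$, then
$|v^{\bz}(t,x,\gamma)-g(x)|\le C_L$ and
\[
|v^{\bz}(t,x,\gamma)-v^{\be}(t,y,\nu)|
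\le C_L\bigl(|x-y|+\|\gamma-\nu\|_r+\|\bz-\be\|_\sC\bigr)
\]
for all $t\in[0,T]$ and $x,y\in\R^e$.
\item[(iii)] The functional $v^{\bz}$ is continuous on
$[0,T]\times\R^e\times AC^\alpha$ and satisfies the dynamic programming
principle.
\item[(iv)] It is the unique rough viscosity solution of the rough fractional
HJB equation, in the sense of Definition~\ref{def:rough}.
\end{enumerate}

\noindent
{\rm II. Necessity.} In each of the following situations there are smooth data
satisfying \eqref{eq:data} and a geometric driver $\bz$ for which
$\inf_uJ(0,0,0,u)=-\infty$.
\begin{enumerate}
\item[(a)] Condition \eqref{A} fails. Here $\bz\in\sH^p$, and the infimum is
taken over $u\in C_c^\infty((0,T),\R^\ell)$ with $|u|\le1$.
\item[(b)] Condition \eqref{A} holds and \eqref{H} fails. Here $\bz\in\sH^p$.
\item[(c)] Condition \eqref{A} holds and \eqref{V} fails. Here $\bz\in\sV^p$.
\end{enumerate}
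\end{theorem}

For $\tilde f(u)=|u|^q$ with $q>0$, the exact ranges are therefore
\[
\alpha>1-\frac1p,\quad q>\frac1\alpha\quad\text{for }\sV^p,
\qquad\qquad
\alpha>1-\frac1p,\quad q\ge1\quad\text{for }\sH^p .
\]
In particular, under \eqref{A} a quadratic penalty suffices at every level of
roughness. At the critical power, the penalty
$|u|^{1/\alpha}\log^\sigma(2+|u|)$ satisfies \eqref{V} exactly when
$\sigma>1/\alpha-1$. The hypotheses \eqref{eq:old} imply \eqref{A} and \eqref{V}
and allow the choice $r=p/\lfloor p\rfloor$, so Part~I contains
\cite[Theorem~1.1]{CCI}.

\subsection{A linear toy model}

The following computation explains the three conditions. Take all dimensions
equal to one, $b=f=0$, $\lambda(x,a)=a$ and $g(x)=x$, with an even penalty and a
smooth driver $z$. Fubini's theorem gives
\begin{equation}\label{eq:Z}
\int_0^T I^\alpha u\,dz=\int_0^T u_\rho Z_\rho\,d\rho,
\qquad Z_\rho=\int_\rho^T k(s-\rho)\,dz_s,
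\end{equation}
and hence $v(0,0,0)=-\int_0^T\Psi(|Z_\rho|)\,d\rho$. The function $Z$ is a
derivative of $z$ of order $1-\alpha$. Under \eqref{A} it is bounded in terms of
the $1/p$-H\"older norm of $z$. A bound on the $p$-variation, however, allows
$z$ to be close to a unit jump at a time $s_0$. Then $Z_\rho$ is close to
$k(s_0-\rho)$, which leads to \eqref{V}. In this linear model a penalty $c|u|$
would require $c\ge\|Z\|_\infty$. For bounded $\lambda$ and H\"older drivers we
shall see that any $c>0$ is enough.

\section{Weakly geometric rough paths and fractional controls}\label{sec:prelim}

Put $N=\lfloor p\rfloor$ and write $X_{st}=X_t-X_s$. A weakly geometric rough
path is a family $\bz=(\zeta^w_{st})$ of continuous functions of $s\le t$,
indexed by the words $w$ in $\{1,\dots,d\}$ with $1\le|w|\le N$, which satisfies
Chen's relation and the shuffle identity. We use the quantities
\[
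\|\bz\|_{\sV^p}=\sum_w\|\zeta^w\|_{p/|w|\var},\qquad
\|\bz\|_{\sH^p}=\sum_w\sup_{s<t}\frac{|\zeta^w_{st}|}{|t-s|^{|w|/p}},
\]
and the same expressions for differences. A rough path is geometric if it is a
limit in $\sV^p$ of canonical lifts of smooth paths.

We need two standard facts, valid for $\sC=\sV^p$ and for $\sC=\sH^p$; see
\cite[Chapter~8]{FV}. First, every $\bz\in\sC$ is the uniform limit of a
sequence of canonical lifts of smooth paths that is bounded in $\sC$. Second, by
interpolation, two elements of a bounded subset of $\sC$ that are uniformly
close are also close in the corresponding norm of exponent $\bar p$, for any
$p<\bar p<N+1$.

\begin{lemma}[Change of time]\label{lem:clock}
Let $\|\bz\|_{\sV^p},\|\be\|_{\sV^p}\le L$. There is an increasing homeomorphism
$\tau:[0,T]\to[0,S]$, with $S\le C_L$, whose inverse $\theta$ is $1$-Lipschitz
and satisfies
\[
\|\bz\circ\theta\|_{\sH^p}+\|\be\circ\theta\|_{\sH^p}\le C,\qquad
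\|\bz\circ\theta-\be\circ\theta\|_{\sH^p}\le C\|\bz-\be\|_{\sV^p}.
\]
\end{lemma}

\begin{proof}
Let $\eps=\|\bz-\be\|_{\sV^p}$ and set
\[
\tau(t)=t+\sum_w\ \sum_{\Xi}\|\Xi\|_{p/|w|\var;[0,t]}^{p/|w|},
\]
where $\Xi$ runs over $\zeta^w$, $\eta^w$ and, if $\eps>0$,
$(\zeta^w-\eta^w)/\eps$. Each $\Xi$ is uniformly continuous, and its variation
over $[s,t]$ tends to zero with $t-s$ by \cite[Chapter~5]{FV}. Hence $\tau$ is
continuous. By superadditivity, $\tau(t)-\tau(s)$ dominates $t-s$ and each
$|\Xi_{st}|^{p/|w|}$. The claims follow.
\end{proof}

Pseudo-controls on a subinterval of $[0,T]$ are extended by zero. We have
\begin{equation}\label{eq:kernel}
\int_\R|k(s+h)-k(s)|\,ds=\frac{2h^\alpha}{\Gamma(\alpha+1)},\qquad h>0,
\end{equation}
so $I^\alpha$ maps $L^\infty$ boundedly into the $\alpha$-H\"older paths. For
$\gamma\in AC^\alpha$ define the free continuation
\[
a_{t,\gamma}=\gamma_0+I^\alpha(u^\gamma\mathbf 1_{[0,t]}).
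\]
It is linear in $\gamma$, it equals $\gamma$ on $[0,t]$, and
$\nu^{t,\gamma,u}=a_{t,\gamma}+I^\alpha u$. Moreover,
\begin{equation}\label{eq:a1}
\|a_{t,\gamma}\|_{\alpha\text{-H\"ol}}\le C\|u^\gamma\|_\infty,\qquad
\|a_{t,\gamma}-a_{s,\gamma}\|_\infty\le C\|u^\gamma\|_\infty|t-s|^\alpha .
\end{equation}
By \cite[Lemma~C.5]{CCI}, for $s>t$,
\[
a_{t,\gamma}(s)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty
\gamma_{(t-(s-t)y)_+}\,\frac{y^{-\alpha}}{1+y}\,dy .
\]
The weight has total mass one and the time argument is monotone in $s$.
Minkowski's inequality therefore gives
\begin{equation}\label{eq:a2}
\|a_{t,\gamma}\|_\infty\le\|\gamma\|_\infty,\qquad
\|a_{t,\gamma}\|_{r\var;[t,T]}\le\|\gamma\|_{r\var}.
\end{equation}

\section{Rough differential equations with a controlled noise coefficient}
\label{sec:rde}

\subsection{Setup}

Let $\lambda_1,\dots,\lambda_d$ be the columns of $\lambda$, and define
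$\lambda_{iw}=(D_x\lambda_w)\lambda_i$ recursively. Then
$\lambda_w\in C_b^{N+2-|w|}$. The Euler increment over $Q=[s,t]$ is
\[
\cE_Q(x,a)=\sum_{1\le|w|\le N}\lambda_w(x,a)\,\zeta^w_{st}.
\]
To allow for changes of time, we consider the equation
\begin{equation}\label{eq:rde}
dX=b(X,\gamma)\,d\theta+\lambda(X,\gamma)\,d\bz,
\end{equation}
where $\theta$ is non-decreasing and $1$-Lipschitz, and $\gamma$ is
$\beta$-H\"older for some $\beta\in(1-1/p,1)$.

\begin{definition}[Solution]\label{def:sol}
A continuous path $X$ solves \eqref{eq:rde} if
\[
\sum_{[s,t]\in\mathcal P}\Bigl|X_{st}-\int_s^tb(X,\gamma)\,d\theta
-\cE_{[s,t]}(X_s,\gamma_s)\Bigr|\longrightarrow0
\]
as the mesh of the partition $\mathcal P$ tends to zero.
\end{definition}

This property is preserved by restriction to subintervals and by homeomorphic
changes of time. Classical solutions for smooth drivers have it. So do the
controlled rough path solutions of \cite{CCI}, by the local estimate for rough
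integrals, and so does $x+\int_0^\cdot\lambda(\gamma)\,d\zeta$, understood as a
Young integral, when $b=0$ and $\lambda$ does not depend on $x$. By uniqueness,
our solution agrees with each of these.

In the rest of this section the time interval is $[0,S]$, and
$S,\|\bz\|_{\sH^p}\le L$. Constants $C$ depend only on $L,p,\beta,b,\lambda$. In
particular, they do not depend on the supremum or the H\"older norm of $\gamma$.
We put
\[
[\gamma]_\beta=\sup_{0<h<S}h^{-\beta}\int_0^{S-h}|\gamma_{s+h}-\gamma_s|\,ds,
\qquad
\delta=\min\Bigl\{\beta+\frac1p-1,\ \frac{N+1}p-1\Bigr\}\in\Bigl(0,\frac1p\Bigr).
\]
Since $\lambda_w\in C^2_b$ for $|w|\le N$,
\begin{equation}\label{eq:euler}
\|\cE_Q\|_{C_b^2}\le C|Q|^{1/p},\qquad
\|\cE_Q-\tilde\cE_Q\|_{C_b^2}\le C|Q|^{1/p}\|\bz-\tilde\bz\|_{\sH^p},
\end{equation}
where a tilde refers to a second driver with $\|\tilde\bz\|_{\sH^p}\le L$.

\begin{proposition}\label{prop:stab}
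Equation \eqref{eq:rde} has a unique solution for each initial value. Let
$X,\tilde X$ be the solutions for $(x,\gamma,\bz)$ and
$(\tilde x,\tilde\gamma,\tilde\bz)$, with the same $\theta$. If
$[\gamma]_\beta,[\tilde\gamma]_\beta\le M$, then
\[
\|X-\tilde X\|_\infty\le C_M\bigl(|x-\tilde x|+\|\gamma-\tilde\gamma\|_\infty
+[\gamma-\tilde\gamma]_\beta+\|\bz-\tilde\bz\|_{\sH^p}\bigr).
\]
\end{proposition}

This is proved in the appendix, together with the next lemma, which is the usual
consistency estimate for the Euler scheme. We denote by $Q^-$ and $Q^+$ the left
and right halves of $Q$.

\begin{lemma}\label{lem:defect}
For $z=(x,a)$ let
$\cD_Q(z)=\cE_{Q^-}(z)+\cE_{Q^+}\bigl(x+\cE_{Q^-}(z),a\bigr)-\cE_Q(z)$. Then
\[
|\cD_Q(z)|\le C|Q|^{\frac{N+1}p},\qquad
|\cD_Q(z)-\tilde\cD_Q(\tilde z)|\le C|Q|^{\frac{N+1}p}
\bigl(|z-\tilde z|+\|\bz-\tilde\bz\|_{\sH^p}\bigr).
\]
\end{lemma}

\subsection{Growth of the state in terms of the control}

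We now freeze the control at its mean over each interval, and add up the
remainders over a whole dyadic generation. In this way only $[\gamma]_\beta$
enters the estimates.

\begin{proposition}\label{prop:growth}
Every solution of \eqref{eq:rde} satisfies
\[
|X_{st}|\le C(1+[\gamma]_\beta)|t-s|^\delta,\qquad
|X_{st}|\le C(1+[\gamma]_\beta)^{\chi},\qquad
\text{where }\chi=\frac{1-1/p}{\beta}<1 .
\]
\end{proposition}

\begin{proof}
For $Q=[s,t]$ let $\gamma_Q$ be the mean of $\gamma$ over $Q$, and put
\begin{gather*}
\sigma_Q=\gamma_{Q^+}-\gamma_Q=\gamma_Q-\gamma_{Q^-},\qquad
z_Q=(X_s,\gamma_Q),\qquad z_Q'=\bigl(X_s+\cE_{Q^-}(z_Q),\gamma_Q\bigr),\\
B_Q=\int_Qb(X,\gamma)\,d\theta,\qquad R_Q=X_{st}-B_Q-\cE_Q(z_Q).
\end{gather*}
The increments of $X$ and the terms $B_Q$ are additive, so
\begin{equation}\label{eq:split}
R_Q=R_{Q^-}+R_{Q^+}+\cD_Q(z_Q)+U_Q+W_Q,
\end{equation}
where
\[
U_Q=\cE_{Q^-}(z_{Q^-})-\cE_{Q^-}(z_Q),\qquad
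W_Q=\cE_{Q^+}(z_{Q^+})-\cE_{Q^+}(z_Q').
\]
The arguments in these two differences satisfy
\begin{equation}\label{eq:args}
z_{Q^-}-z_Q=(0,-\sigma_Q),\qquad
z_{Q^+}-z'_Q=(R_{Q^-}+B_{Q^-}+U_Q,\ \sigma_Q).
\end{equation}
By \eqref{eq:euler}, $|U_Q|\le C|Q|^{1/p}|\sigma_Q|$ and
$|W_Q|\le C|Q|^{1/p}(|R_{Q^-}|+|Q|+|\sigma_Q|)$. Since $1+1/p\ge(N+1)/p$,
Lemma~\ref{lem:defect} gives
\begin{equation}\label{eq:rec}
|R_Q|\le(1+C|Q|^{1/p})\bigl(|R_{Q^-}|+|R_{Q^+}|\bigr)
+C|Q|^{1/p}|\sigma_Q|+C|Q|^{\frac{N+1}p}.
\end{equation}

Fix $Q_0=[s,t]$. Let $\mathcal P_n$ be its partition into $2^n$ intervals of
length $h_n=2^{-n}|Q_0|$, and let $\varrho_n=\sum_{Q\in\mathcal P_n}|R_Q|$. In
Definition~\ref{def:sol}, replacing the value of $\gamma$ at the left endpoint by
its mean changes each term by $O(h_n^{\beta+1/p})$. As $\beta+1/p>1$, we get
$\varrho_n\to0$. Sum \eqref{eq:rec} over $\mathcal P_n$ and iterate. Since
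$\prod_n(1+Ch_n^{1/p})\le C$, we obtain
\begin{equation}\label{eq:iter}
\varrho_n\le C\sum_{j\ge n}\Bigl(h_j^{1/p}\sum_{Q\in\mathcal P_j}|\sigma_Q|
+|Q_0|\,h_j^{\frac{N+1}p-1}\Bigr).
\end{equation}
For $Q\in\mathcal P_j$ we have
$\sigma_Q=h_j^{-1}\int_{Q^-}(\gamma_{y+h_j/2}-\gamma_y)\,dy$. Thus
\begin{equation}\label{eq:sigma}
\sum_{Q\in\mathcal P_j}|\sigma_Q|\le h_j^{\beta-1}[\gamma]_\beta,
\end{equation}
and consequently
\begin{equation}\label{eq:rho}
\varrho_n\le C\bigl(h_n^{\beta+1/p-1}[\gamma]_\beta+h_n^{\delta}\bigr).
\end{equation}
The first assertion follows on taking $n=0$.

For the second, sum the increments of $X$ over $\mathcal P_n$:
\[
|X_{st}|\le C\bigl(1+2^nh_n^{1/p}+h_n^{\beta+1/p-1}[\gamma]_\beta\bigr).
\]
Let $h=(1+[\gamma]_\beta)^{-1/\beta}$ and take the least $n$ with $h_n\le h$.
Either $n=0$, or $h_n>h/2$ and $2^n\le 2S/h$. In both cases the right-hand side
is at most $Ch^{1/p-1}=C(1+[\gamma]_\beta)^\chi$.
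\end{proof}

\section{Characterising the non-degeneracy of the control problem}
\label{sec:nondeg}

\subsection{Sufficiency}\label{sec:suff}

In this subsection we assume the hypotheses of Part~I of
Theorem~\ref{thm:main}. We put $\beta=1/r$, so that $1-1/p<\beta<\alpha$.

Adding a constant $c_0$ to $\tilde f$ adds $c_0(T-t)$ to the value. Under
\eqref{H} we may therefore assume that $\tilde f(u)\ge c|u|$ for some $c>0$.
Under \eqref{V} the non-decreasing function $\Psi$ is finite everywhere. After
adding $\Psi(1)$ to $\tilde f$, we have $\Psi\le0$ on $[0,1]$, and hence
\begin{equation}\label{eq:norm}
\tilde f(u)\ge|u|,\qquad
C_\Psi:=\int_0^\infty\Psi_+(k(s))\,ds<\infty .
\end{equation}
In particular, \eqref{V} implies \eqref{H}. We keep these normalisations in this
subsection and in Section~\ref{sec:value}. For a pseudo-control $u$ on an
interval $Q$ we write $E(u)=\int_Q\tilde f(u_s)\,ds$.

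\begin{lemma}\label{lem:embed}
Let $\theta:[0,S]\to[0,T]$ be non-decreasing.
\begin{enumerate}
\item[(i)] For every path $a$ of finite $r$-variation,
$[a\circ\theta]_{1/r}\le S^{1-1/r}\|a\|_{r\var}$.
\item[(ii)] Under \eqref{H}, $[I^\alpha u]_\alpha\le CE(u)$.
\item[(iii)] Under \eqref{V},
$[(I^\alpha u)\circ\theta]_\alpha\le 2E(u)+2SC_\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Group the points $s\in[0,S-h]$ according to their residue modulo $h$. This gives,
for any $m\ge1$,
\begin{equation}\label{eq:shift}
\int_0^{S-h}|a_{\theta(s+h)}-a_{\theta(s)}|^m\,ds\le h\,\|a\|_{m\var}^m .
\end{equation}
H\"older's inequality now gives (i). Part (ii) follows from \eqref{eq:kernel} and
$c\|u\|_{L^1}\le E(u)$.

For (iii), fix $h>0$ and put $\mu=h^{\alpha-1}$. We truncate the kernel at a
height which depends on the pseudo-control:
\[
G(s)=\int_{\{u\ne0\}}\min\{k(s-\rho),\kappa_\rho\}\,u_\rho\,d\rho,
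\qquad \kappa_\rho=\mu\,\frac{\tilde f(u_\rho)}{|u_\rho|}.
\]
The function $s\mapsto\min\{k(s-\rho),\kappa_\rho\}$ has total variation at most
$2\kappa_\rho$. Therefore $\|G\|_{1\var}\le2\mu E(u)$. Next,
$k(y)/\mu=k(y/h)$, so for every $s$
\[
|I^\alpha u(s)-G(s)|
\le\int\bigl(k(s-\rho)|u_\rho|-\mu\tilde f(u_\rho)\bigr)_+d\rho
\le\mu\int_0^\infty\Psi_+\bigl(k(y)/\mu\bigr)\,dy=C_\Psi h^\alpha .
\]
Applying \eqref{eq:shift} to $G$ with $m=1$, we conclude that
\[
\int_0^{S-h}\bigl|I^\alpha u(\theta(s+h))-I^\alpha u(\theta(s))\bigr|\,ds
\le2h^\alpha E(u)+2SC_\Psi h^\alpha .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:unif}
Let $[t,T']\subset[0,T]$ and $u\in L^\infty([t,T'],\R^\ell)$. Let $a,\tilde a$ be
$\alpha$-H\"older paths on $[t,T']$, and suppose that
$\|a\|_r,\|\tilde a\|_r,\|\bz\|_\sC,\|\be\|_\sC\le L$. The state equation on
$[t,T']$ with initial value $x$, control $a+I^\alpha u$ and driver $\bz$ has a
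unique solution $X$. It satisfies
\begin{align}
\|X-x\|_\infty&\le C_L(1+E(u))^\chi,\label{eq:u1}\\
|X_{ss'}|&\le C_L(1+E(u))\,|\tau(s')-\tau(s)|^\delta,\label{eq:u2}
\end{align}
where $\tau$ is a continuous function which depends only on $\bz$. If $\tilde X$
corresponds to $(\tilde x,\tilde a+I^\alpha u,\be)$ and $E(u)\le M$, then
\begin{equation}\label{eq:u3}
\|X-\tilde X\|_\infty\le C_{L,M}
\bigl(|x-\tilde x|+\|a-\tilde a\|_r+\|\bz-\be\|_\sC\bigr).
\end{equation}
\end{proposition}

\begin{proof}
In the H\"older case let $\tau$ and $\theta$ be the identity. In the variation
case take them from Lemma~\ref{lem:clock}, applied to $(\bz,\be)$ for
\eqref{eq:u3} and to $(\bz,\bz)$ for the other assertions. After this change of
time the equation has the form \eqref{eq:rde}, on an interval of length at most
$C_L$, with a driver bounded in $\sH^p$. The new control is $\beta$-H\"older,
because $\theta$ is Lipschitz. Since $\beta<\alpha$, Lemma~\ref{lem:embed} gives
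\[
[(a+I^\alpha u)\circ\theta]_\beta\le C_L(1+E(u)),\qquad
[(a-\tilde a)\circ\theta]_\beta\le C_L\|a-\tilde a\|_r ,
\]
and the first bound also holds for $\tilde a$. Now apply
Propositions~\ref{prop:stab} and~\ref{prop:growth}.
\end{proof}

For $n\in\mathbb N$ let $v_n^{\bz}$ be the value functional obtained by imposing
$|u|\le n$, and put $v_\infty^{\bz}=v^{\bz}$.

\begin{proposition}\label{prop:bounded}
Let $n\in\mathbb N\cup\{\infty\}$ and $\|\gamma\|_r,\|\bz\|_\sC\le L$. Then
$|v_n^{\bz}(t,x,\gamma)-g(x)|\le C_L$. Moreover, there is $M_L$ such that the
infimum defining $v_n^{\bz}(t,x,\gamma)$ is unchanged by the restriction
$E(u)\le M_L$.
\end{proposition}

\begin{proof}
By \eqref{eq:a2} and \eqref{eq:u1},
\[
|J(t,x,\gamma,u)-g(x)-E(u)|\le C_L(1+E(u))^\chi .
\]
Since $\chi<1$, the quantity $J-g(x)$ is bounded below, and it tends to infinity
with $E(u)$, uniformly in the other variables. For $u=0$ it is bounded above.
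\end{proof}

\subsection{Necessity}

All our examples have $b=f=0$ and $g(x)=x^1$. The only non-zero entry of
$\lambda(x,a)$ is the $(1,1)$ entry, which is a function $\phi(a)$ with
$\phi\in C_b^\infty(\R^\ell)$. The driver is the lift of a scalar path $z$ placed
in the first coordinate: $\zeta^w_{st}=z_{st}^{|w|}/|w|!$ if $w=1\cdots1$, and
$\zeta^w=0$ otherwise. The cost is then
\[
J(u):=J(0,0,0,u)=\int_0^T\phi(I^\alpha u)\,dz+\int_0^T\tilde f(u_s)\,ds .
\]
Let $\mathcal B$ be the closure, in the $1/p$-H\"older norm, of the smooth
functions vanishing at $0$. The lift of any $z\in\mathcal B$ is geometric and
belongs to $\sH^p$. Let $\mathcal U=\{u\in C_c^\infty((0,T),\R):|u|\le1\}$.

The first example uses lacunary series, a device which goes back to Young
\cite{Young}.

\begin{proposition}\label{prop:necA}
If $\alpha\le1-1/p$, there is $z\in\mathcal B$ with
$\inf_{u\in\mathcal U}\int_0^TI^\alpha u\,dz=-\infty$.
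\end{proposition}

\begin{proof}
For $u\in\mathcal U$ the path $I^\alpha u$ is smooth, so
$z\mapsto\int I^\alpha u\,dz$ is a bounded functional on $\mathcal B$. By the
uniform boundedness principle and the symmetry of $\mathcal U$, it suffices to
show that the norms of these functionals are unbounded. For smooth $z$,
\eqref{eq:Z} gives $\sup_{u\in\mathcal U}\int I^\alpha u\,dz=\|Z\|_{L^1}$.

The function $Z^j$ associated with $z^j_s=2^{-j/p}\sin(2^js)$ is
\[
Z^j_\rho=2^{j(1-1/p-\alpha)}\int_0^{2^j(T-\rho)}k(y)\cos(2^j\rho+y)\,dy .
\]
As $j\to\infty$, the integral equals $\cos(2^j\rho+\pi\alpha/2)+o(1)$, uniformly
for $\rho\le T/2$. Hence $\|Z^j\|_{L^1}\ge c>0$ for all $j$ larger than some
$j_0$. Let $\epsilon_j$ be independent random signs, and let the following sums
run over $j_0<j\le j_0+n$. The paths $\sum\epsilon_jz^j$ are bounded in
$\mathcal B$, uniformly in $n$ and in the signs, because
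$\sum2^{-j/p}\min\{2,2^jh\}\le Ch^{1/p}$. On the other hand, the Khintchine and
Cauchy--Schwarz inequalities give
\[
\mathbb E\Bigl\|\sum\epsilon_jZ^j\Bigr\|_{L^1}
\ge c\int_0^T\Bigl(\sum|Z^j_\rho|^2\Bigr)^{1/2}d\rho
\ge\frac c{\sqrt n}\sum\|Z^j\|_{L^1}\ge c\sqrt n .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:necH}
Suppose that \eqref{A} holds and \eqref{H} fails. There is $\phi$ such that
$\inf_uJ(u)=-\infty$ for every continuous $z$ of finite $p$-variation and
infinite total variation.
\end{proposition}

\begin{proof}
We may assume $\tilde f\ge0$. Choose vectors $y_j$ with $|y_j|\to\infty$,
$\tilde f(y_j)/|y_j|\to0$ and $y_j/|y_j|\to\xi$. Put $\phi(a)=\sin(\xi\cdot a)$
and $c_j=\xi\cdot y_j$, so that $c_j\to\infty$ and $\tilde f(y_j)/c_j\to0$.

Let $\psi$ be smooth and non-decreasing with $\psi_0=0$. Then $\psi=I^\alpha m$,
where $m=I^{1-\alpha}\dot\psi$ is bounded and non-negative. Fix $j$ so large that
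$m\le c_j$. Choose measurable sets $A_i\subset[0,T]$ such that
$\mathbf 1_{A_i}\to m/c_j$ weakly-$*$ in $L^\infty$, and put
$u^i=y_j\mathbf 1_{A_i}$. The paths $\xi\cdot I^\alpha u^i$ are bounded in
$\alpha$-H\"older norm and converge to $\psi$ pointwise, hence uniformly. By
\eqref{A} the Young integrals converge, and
\[
\limsup_{i\to\infty}J(u^i)\le\int_0^T\sin\psi\,dz+T\tilde f(0)
+\frac{\tilde f(y_j)}{c_j}\|m\|_{L^1}.
\]
Letting $j\to\infty$ gives $\inf J\le\int_0^T\sin\psi\,dz+T\tilde f(0)$.

Given a partition $\mathcal P$, choose a positive non-decreasing step function
whose sine equals $-\operatorname{sign}z_{st}$ inside each $[s,t]\in\mathcal P$.
Approximate it, away from the points of $\mathcal P$, by uniformly bounded
functions $\psi$ as above which vary only in shrinking neighbourhoods of these
points. The total variation of $\sin\psi$ stays bounded and $z$ is continuous.
Integration by parts therefore gives
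$\int\sin\psi\,dz\to-\sum_{[s,t]\in\mathcal P}|z_{st}|$, and this sum is
unbounded over all partitions.
\end{proof}

\begin{proposition}\label{prop:necV}
Suppose that \eqref{A} and \eqref{H} hold and \eqref{V} fails. There are $\phi$
and a continuous path $z$, of finite $m$-variation for every $m>1$, such that
$\inf_uJ(u)=-\infty$.
\end{proposition}

\begin{proof}
We first construct short and cheap pulses which move the control by one unit. Put
$F=\tilde f-\tilde f(0)$ and $F^*(y)=\sup_u\{y\cdot u-F(u)\}\ge0$. Let $\xi$
range over the $2\ell$ signed coordinate vectors. Since
$|u|\le\sqrt\ell\max_\xi\xi\cdot u$, we have
\[
\Psi(y)+\tilde f(0)\le\max_\xi F^*(\sqrt\ell\,y\xi).
\]
Hence $\int_0^1F^*(\sqrt\ell\,s^{\alpha-1}\xi)\,ds=\infty$ for some $\xi$, which
we fix. The convex function $y\mapsto F^*(y\xi)$ is finite at $0$. It is
therefore either locally bounded on $[0,\infty)$ or infinite for all large $y$.
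In both cases a linear change of variable gives
\[
\int_0^\eps F^*\bigl(\eps k(s)\xi\bigr)\,ds=\infty\qquad\text{for every }\eps>0 .
\]

Fix $\eps$. Take increasing finite sets $\Sigma_i\subset\R^\ell$ which contain
$0$ and have dense union. For $s\in(0,\eps)$ let $\bar u_s$ be a measurable
maximiser of $\eps k(s)\,\xi\cdot u-F(u)$ over $u\in\Sigma_i$. Since
$0\in\Sigma_i$, we have $F(\bar u_s)\le\eps k(s)\,\xi\cdot\bar u_s$. By monotone
convergence, and because $F$ is bounded below,
$\int_0^\eps k(s)\,\xi\cdot\bar u_s\,ds\to\infty$ as $i\to\infty$. Fix $i$ for
which this integral exceeds one. Set $\bar u=0$ from the first time at which the
running integral reaches one, and also outside $(0,\eps)$. We obtain a bounded
function $\bar u^\eps$, supported in $[0,\eps]$, with
\[
\int k(s)\,\xi\cdot\bar u^\eps_s\,ds=1,\qquad
\int F(\bar u^\eps_s)\,ds\le\eps,\qquad
\|\bar u^\eps\|_{L^1}\le C\eps .
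\]
The last bound follows from the second, since $F(u)\ge c|u|-C$ by \eqref{H}.

For $j\ge1$ put $t_j=T(1-2^{1-j})$, $l_j=(t_{j+1}-t_j)/3$ and $s_j=t_j+l_j$. Let
$u^j_\rho=\bar u^{\eps_j}_{s_j-\rho}$, where $\eps_j\le\min\{l_j,2^{-j}\}$ is so
small that $k(l_j)\|u^j\|_{L^1}\le2^{-j-3}$. The continuous function
$\xi\cdot I^\alpha u^j$ vanishes on $[0,t_j]$, equals $1$ at $s_j$, and has
modulus at most $2^{-j-3}$ on $[s_j+l_j,T]$. Choose $d_j\in(0,l_j)$ such that it
is at least $7/8$ on $[s_j,s_j+d_j]$.

Define $z$ on $[t_j,t_{j+1}]$ as follows. It is zero until $s_j$, rises linearly
to $1/j$ on $[s_j,s_j+d_j]$, stays constant until $s_j+l_j$, and falls linearly
to zero at $t_{j+1}$. Put $z_T=0$. Then $z$ is continuous, and
$\|z\|_{m\var}^m\le C_m\sum_j j^{-m}<\infty$ for $m>1$.

Choose $\phi$ equal to $0$ where $\xi\cdot a\le1/4$ and to $-1$ where
$\xi\cdot a\ge3/4$, and take $u=u^1+\dots+u^n$. On the first $n$ ascents of $z$
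we have $\xi\cdot I^\alpha u\ge3/4$. On all descents, and on $[t_{n+1},T]$, we
have $\xi\cdot I^\alpha u\le1/8$. Hence
\[
J(u)\le T\tilde f(0)+1-\sum_{j=1}^n\frac1j\longrightarrow-\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Part II of Theorem~\ref{thm:main}]
For (a), apply Proposition~\ref{prop:necA} in the first coordinate of the
control, and choose $\phi(a)=a^1$ for $|a|\le T^\alpha/\Gamma(\alpha+1)$. The
penalty is bounded on $\{|u|\le1\}$. For (b), apply Proposition~\ref{prop:necH}
to a Weierstrass function with H\"older exponent in $(1/p,1)$. For (c), use (b)
if \eqref{H} fails and Proposition~\ref{prop:necV} otherwise. The driver in that
proposition is geometric, because $z$ has finite $m$-variation for some $m<2$.
\end{proof}

\section{Properties of the value functional}\label{sec:value}

We return to the hypotheses of Part~I of Theorem~\ref{thm:main}. Throughout this
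section $n\in\mathbb N\cup\{\infty\}$, and pseudo-controls are bounded and
satisfy $|u|\le n$.

\begin{lemma}[Dynamic programming principle]\label{lem:dpp}
For $t\le s\le T$, with $\nu=\nu^{t,\gamma,u}$ and $X$ the corresponding state,
\[
v^{\bz}_n(t,x,\gamma)=\inf_u\Bigl\{\int_t^s
\bigl(f(X_\rho,\nu_\rho)+\tilde f(u_\rho)\bigr)d\rho
+v^{\bz}_n(s,X_s,\nu)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $u'$ be the restriction of $u$ to $[s,T]$. Then $\nu^{s,\nu,u'}=\nu$, so
uniqueness for the state equation gives
\[
J(t,x,\gamma,u)=\int_t^s\bigl(f(X_\rho,\nu_\rho)+\tilde f(u_\rho)\bigr)d\rho
+J(s,X_s,\nu,u').
\]
The last term depends on the history $\nu$ only through its restriction to
$[0,s]$. This restriction, the point $X_s$ and the integral depend only on
$u|_{[t,s]}$. Minimise first over $u'$ and then over $u|_{[t,s]}$.
\end{proof}

\begin{proposition}\label{prop:cont}
The functional $v_n^{\bz}$ satisfies the Lipschitz estimate in
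Theorem~\ref{thm:main}(ii), and it is jointly continuous. If $(\bz^m)$ is bounded
in $\sC$ and converges uniformly to $\bz$, then $v_n^{\bz^m}\to v_n^{\bz}$
uniformly on $[0,T]\times\R^e\times\{\|\gamma\|_r\le L\}$ for every $L$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:bounded} we may restrict both infima in the Lipschitz
estimate to $E(u)\le M_L$. When the same $u$ is used in both costs, the penalties
cancel. The estimate then follows from \eqref{eq:a2}, \eqref{eq:u3} and the
Lipschitz continuity of $f$ and $g$.

Choose $\bar p\in(p,N+1)$ with $r<\bar p/(\bar p-1)$. All our hypotheses remain
valid with $\bar p$ in place of $p$, and the notion of solution is unchanged. By
interpolation, $\bz^m\to\bz$ in the norm of exponent $\bar p$. The Lipschitz
estimate for that exponent proves the last assertion.

It remains to prove continuity in $t$ for fixed $(x,\gamma)$. We compare the
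times $t$ and $t+h\le T$ by delaying the pseudo-control. For $u$ on $[t,T]$, let
$u^h=u_{\cdot-h}$ on $[t+h,T]$. Let $X$ be the state for $(t,x,\gamma,u)$ and
$X^h$ the state for $(t+h,x,\gamma,u^h)$. On $[t,T-h]$, the path $X^h_{\cdot+h}$
solves the state equation with control $a^h+I^\alpha u$ and driver $\bz^h$, where
\[
a^h=a_{t+h,\gamma}(\cdot+h),\qquad
\bz^h_{ss'}=\bz_{(s+h)\wedge T,\,(s'+h)\wedge T}.
\]
As $h\to0$, the drivers $\bz^h$ stay bounded in $\sC$ and converge uniformly to
$\bz$. By \eqref{eq:a1}, $a^h-a_{t,\gamma}$ is bounded in $\alpha$-H\"older norm
and tends to zero uniformly. Since $r>1/\alpha$, it follows that
$\|a^h-a_{t,\gamma}\|_r\to0$.

Apply \eqref{eq:u3} with exponent $\bar p$ on $[t,T-h]$, and \eqref{eq:u2} to $X$
on $[T-h,T]$. For every $M$ we obtain
\[
\bigl(J(t,x,\gamma,u)-E(u)\bigr)-\bigl(J(t+h,x,\gamma,u^h)-E(u^h)\bigr)
\longrightarrow0,
\]
uniformly in $t$ and in $u$ with $E(u)\le M$. Since $E(u^h)\le E(u)$, this gives
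$v_n^{\bz}(t+h,x,\gamma)\le v_n^{\bz}(t,x,\gamma)+o(1)$. Conversely, every
pseudo-control on $[t+h,T]$ equals $u^h$ for some $u$ which vanishes on
$[T-h,T]$, and then $E(u)=E(u^h)+h\tilde f(0)$. This gives the reverse
inequality.
\end{proof}

Propositions~\ref{prop:unif}, \ref{prop:bounded} and~\ref{prop:cont} and
Lemma~\ref{lem:dpp} prove assertions (i)--(iii) of Theorem~\ref{thm:main}.

\section{Well-posedness of the rough fractional HJB equation}\label{sec:hjb}

We keep the hypotheses of Part~I and use the notions of \cite[Section~6]{CCI}. A
continuous functional $\varphi$ on $[0,T]\times\R^e\times AC^\alpha$ is
\emph{ci-smooth} if there are functionals $\partial_t^\alpha\varphi$,
$\nabla_x\varphi$ and $\nabla^\alpha_\gamma\varphi$, continuous on $\{t<T\}$,
with the following property. Whenever $\nu=\gamma$ on $[0,t]$,
\[
\varphi(s,y,\nu)-\varphi(t,x,\gamma)
=\partial_t^\alpha\varphi\,(s-t)+\nabla_x\varphi\cdot(y-x)
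+\nabla_\gamma^\alpha\varphi\cdot\int_t^su^\nu_\rho\,d\rho+o(s-t+|y-x|)
\]
as $s\downarrow t$ and $y\to x$, the derivatives being evaluated at
$(t,x,\gamma)$. In particular $\varphi(t,x,\nu)=\varphi(t,x,\gamma)$. If $X$ is a
$C^1$ path, then $s\mapsto\varphi(s,X_s,\nu)$ is continuous and has locally
bounded right Dini derivatives on $[0,T)$. It is therefore locally Lipschitz
there, and
\begin{equation}\label{eq:chain}
\frac d{ds}\varphi(s,X_s,\nu)=\partial_t^\alpha\varphi
+\nabla_x\varphi\cdot\dot X_s+\nabla_\gamma^\alpha\varphi\cdot u_s^\nu
\qquad\text{for a.e. }s.
\end{equation}

For a smooth driver $\eta$ and $n\in\mathbb N\cup\{\infty\}$ put
\[
b^\eta(t,x,a)=b(x,a)+\lambda(x,a)\dot\eta_t,\qquad
H_n(x,a,\xi)=\sup_{|u|\le n}\{-\xi\cdot u-\tilde f(u)\}-f(x,a).
\]
We consider the problems
\begin{equation}\label{eq:hjb}
\mathcal H_n[v]:=-\partial_t^\alpha v-\nabla_xv\cdot b^\eta(t,x,\gamma_t)
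+H_n(x,\gamma_t,\nabla^\alpha_\gamma v)=0,\qquad v(T,x,\gamma)=g(x).
\end{equation}
The case $n=\infty$ is the fractional HJB equation. Its rough version is obtained
formally by replacing $\dot\eta_t\,dt$ with $d\bz_t$.

Let $AC^\alpha_m=\{\gamma:|\gamma_0|\le m,\ \|u^\gamma\|_\infty\le m\}$. This set
is bounded in $\alpha$-H\"older norm, so the uniform norm and $\|\cdot\|_r$
induce the same topology on it. It is compact, by the Arzel\`a--Ascoli and
Banach--Alaoglu theorems. For $n,j\in\mathbb N$ define the compact sets
\[
\mathcal K^n_j=\Bigl\{(t,x,\gamma):\ |x|\le j+\|b\|_\infty t
+\|\lambda\|_\infty\int_0^t|\dot\eta_s|\,ds,\quad
\gamma\in AC^\alpha_{n\vee j}\Bigr\}.
\]

\begin{definition}[Viscosity solution]\label{def:visc}
Let $n<\infty$. A continuous functional $v$ is a subsolution of \eqref{eq:hjb} if
$v(T,x,\gamma)\le g(x)$ and, for every $j$ and every ci-smooth $\varphi$, we have
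$\mathcal H_n[\varphi]\le0$ at each local maximum of $v-\varphi$ on
$\mathcal K_j^n$ with $t<T$. Supersolutions are defined with local minima and the
reverse inequalities. A solution is both a subsolution and a supersolution.

For $n=\infty$, a viscosity solution is a continuous functional which is the
limit, uniformly on compact sets, of solutions of the problems with finite $n$ as
$n\to\infty$.
\end{definition}

\begin{definition}[Rough viscosity solution]\label{def:rough}
Let $\bz\in\sC$. A continuous functional $v$ is a rough viscosity solution if the
following holds. For every sequence of smooth paths $\eta^m$ whose lifts are
bounded in $\sC$ and converge uniformly to $\bz$, there are viscosity solutions
of the fractional HJB equations driven by $\eta^m$ which converge to $v$
uniformly on each set $[0,T]\times\{|x|\le j\}\times AC^\alpha_j$.
\end{definition}

In the variation case, every sequence converging to $\bz$ in $p$-variation is
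allowed here. A solution in this sense is then also a solution in the sense of
\cite[Definition~6.3]{CCI}.

\begin{proposition}\label{prop:exist}
For smooth $\eta$ and $n\in\mathbb N\cup\{\infty\}$, the functional $v_n^\eta$ is
a viscosity solution of \eqref{eq:hjb}.
\end{proposition}

\begin{proof}
Let $n<\infty$, let $P=(t,x,\gamma)\in\mathcal K^n_j$ with $t<T$, and let
$\varphi$ be ci-smooth. Given $u$ with $|u|\le n$, let $\nu$ start at $\gamma_0$
and have pseudo-control $u$ on $[t,t+h]$ and $u^\gamma$ elsewhere. Let $X$ be the
corresponding state with $X_t=x$. For $s\in[t,t+h]$, the points
$P_s=(s,X_s,\nu)$ belong to $\mathcal K^n_j$, and they tend to $P$ as $h\to0$,
uniformly in $u$ and $s$. By \eqref{eq:chain},
\[
\inf_u\Bigl\{\varphi(P_{t+h})-\varphi(P)
+\int_t^{t+h}\bigl(f(X_s,\nu_s)+\tilde f(u_s)\bigr)ds\Bigr\}
=-h\,\mathcal H_n[\varphi](P)+o(h).
\]
With $v_n^\eta$ in place of $\varphi$, the left-hand side is zero by
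Lemma~\ref{lem:dpp}. Hence $\mathcal H_n[\varphi](P)\le0$ if $P$ is a local
maximum of $v_n^\eta-\varphi$, and $\mathcal H_n[\varphi](P)\ge0$ if it is a
local minimum. The terminal condition holds by definition.

Every pseudo-control is bounded, so $v_n^\eta$ decreases to $v^\eta$ pointwise.
By Proposition~\ref{prop:cont} and Dini's theorem, the convergence is uniform on
compact sets.
\end{proof}

The equation for $\gamma$ in \eqref{eq:dyn} does not involve $X$. In the doubling
of variables we can therefore penalise the state, the history and the time on
three separate scales. This is why no Lipschitz property of the solutions is
needed.

\begin{theorem}[Comparison principle]\label{thm:comp}
Let $\eta$ be smooth and $n<\infty$. If $\underline v$ is a subsolution and
$\overline v$ is a supersolution of \eqref{eq:hjb}, then
$\underline v\le\overline v$.
\end{theorem}

\begin{proof}
We first check that $\varpi(t,\gamma)=\|a_{t,\gamma}-\psi\|^2_{L^2(0,T)}$ is
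ci-smooth for each continuous path $\psi$. If $\nu=\gamma$ on $[0,t]$ and $s>t$,
then
\[
a_{s,\nu}-a_{t,\gamma}=\int_t^sk(\cdot-\rho)\,u^\nu_\rho\,d\rho .
\]
By \eqref{A} we have $\alpha>1/2$, so $k\in L^2(0,T)$ and this difference has
$L^2$ norm $O(s-t)$. Expanding the square gives
\[
\partial_t^\alpha\varpi=0,\qquad
\nabla^\alpha_\gamma\varpi(t,\gamma)=2\int_t^Tk(y-t)(a_{t,\gamma}-\psi)(y)\,dy .
\]
The required continuity follows from \eqref{eq:a1} and \eqref{eq:a2}.

Fix $K=\mathcal K^n_j$ and suppose that
$\max_K(\underline v-\overline v)=4T\kappa>0$. Let $\Lambda$ be twice the
Lipschitz constant of $b^\eta$ in $x$. Maximise over $K\times K$ the functional
\begin{align*}
&\underline v(t,x,\gamma)-\overline v(s,y,\nu)-\kappa(2T-t-s)\\
&\qquad-\frac{\exp(-\Lambda t)|x-y|^2}{\eps_1}
-\frac{\|a_{t,\gamma}-a_{s,\nu}\|_{L^2}^2}{\eps_2}-\frac{|t-s|^2}{\eps_3}.
\end{align*}
The maximum is at least $2T\kappa$. At a maximum point we therefore have
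$\underline v(t,x,\gamma)-\overline v(s,y,\nu)\ge2T\kappa$ and
\begin{equation}\label{eq:pen}
|x-y|^2\le C\eps_1,\qquad\|a_{t,\gamma}-a_{s,\nu}\|^2_{L^2}\le C\eps_2,\qquad
|t-s|^2\le C\eps_3 .
\end{equation}
If $\eps_1$ and $\eps_3$ are small, then $t,s<T$. Otherwise both times would be
close to $T$, and the terminal conditions and uniform continuity on $K$ would
contradict the lower bound $2T\kappa$. The free continuations are bounded in
$\alpha$-H\"older norm, so \eqref{eq:pen} also implies that
\begin{equation}\label{eq:pen2}
|\gamma_t-\nu_s|\le\|a_{t,\gamma}-a_{s,\nu}\|_\infty+C|t-s|^\alpha
\longrightarrow0\qquad\text{as }\eps_2,\eps_3\to0 .
\end{equation}

Freezing one triple of variables at a time gives test functionals for
$\underline v$ and $\overline v$. Their gradients in the state variable both
equal $\xi=2\exp(-\Lambda t)(x-y)/\eps_1$. Their gradients in the path variable
are $G(t)$ and $G(s)$, where
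\[
G(\rho)=\frac2{\eps_2}\int_\rho^Tk(\rho'-\rho)(a_{t,\gamma}-a_{s,\nu})(\rho')\,d\rho' .
\]
By \eqref{eq:kernel}, $|G(t)-G(s)|\le C|t-s|^\alpha/\eps_2$. Subtracting the two
viscosity inequalities yields
\begin{align*}
2\kappa+\Lambda\frac{\exp(-\Lambda t)|x-y|^2}{\eps_1}
&\le\xi\cdot\bigl(b^\eta(t,x,\gamma_t)-b^\eta(s,y,\nu_s)\bigr)\\
&\quad+H_n(y,\nu_s,G(s))-H_n(x,\gamma_t,G(t)).
\end{align*}
The second term on the left absorbs the dependence of $b^\eta$ on $x$, and $H_n$
is $n$-Lipschitz in its last variable. Hence
\[
2\kappa\le C|x-y|+C(1+\eps_1^{-1/2})\bigl(|t-s|+|\gamma_t-\nu_s|\bigr)
+\frac{Cn}{\eps_2}|t-s|^\alpha .
\]
Choose $\eps_1$ small, then $\eps_2$, and then $\eps_3$. By \eqref{eq:pen} and
\eqref{eq:pen2}, the right-hand side becomes smaller than $2\kappa$, a
contradiction. The sets $\mathcal K^n_j$ cover the whole space, so the proof is
complete.
\end{proof}

We can now prove assertion (iv) of Theorem~\ref{thm:main}.

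\begin{theorem}
Under the hypotheses of Part~I of Theorem~\ref{thm:main}, $v^\eta$ is the unique
viscosity solution of the fractional HJB equation for every smooth $\eta$, and
$v^{\bz}$ is the unique rough viscosity solution for every $\bz\in\sC$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:exist} and Theorem~\ref{thm:comp}, $v_n^\eta$ is the
only solution for finite $n$. Hence $v^\eta$ is the only solution for $n=\infty$.
Along any sequence as in Definition~\ref{def:rough}, we have
$v^{\eta^m}\to v^{\bz}$ by Proposition~\ref{prop:cont}, so $v^{\bz}$ is a rough
viscosity solution. At least one such sequence exists, which gives uniqueness.
\end{proof}

\begin{remark}
If \eqref{A} and \eqref{H} hold but \eqref{V} fails, the H\"older bound on the
approximations cannot in general be replaced by convergence in $p$-variation. For
the data and the path $z$ of Proposition~\ref{prop:necV}, the proof shows that
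the value for $z/m$ is $-\infty$ for every $m\in\mathbb N$. The cost of a fixed
$u$ is continuous in the driver. There are therefore smooth paths $\eta^m\to0$ in
$p$-variation with $v^{\eta^m}(0,0,0)\to-\infty$.
\end{remark}

\begin{example}[Brownian noise]
Let the driver be the Stratonovich lift of a Brownian motion. It belongs almost
surely to $\sH^p$ for every $p\in(2,3)$ \cite[Chapter~13]{FV}. If $\alpha>1/2$
and \eqref{H} holds, Part~I of Theorem~\ref{thm:main} therefore applies almost
surely.

Both conditions are also necessary for this particular driver. Let $W$ be its
first coordinate. If $\alpha>1/2$ and \eqref{H} fails, apply
Proposition~\ref{prop:necH} to $z=W$. If $\alpha\le1/2$, put
$Y=\sup_{u\in\mathcal U}\int_0^TI^\alpha u\,dW$. Let $m_\eps$ be a standard
mollifier, and take $u=m_\eps*\psi$ with $|\psi|\le\mathbf 1_{[T/3,2T/3]}$.
Optimising over $\psi$ gives, for small $\eps$,
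\[
\mathbb EY\ge\int_{T/3}^{2T/3}
\mathbb E\Bigl|\int_0^T(k*m_\eps)(s-\rho)\,dW_s\Bigr|\,d\rho
\ge c\,\|k*m_\eps\|_{L^2(0,T/3)}.
\]
Since $k\notin L^2(0,T/3)$, Fatou's lemma shows that $\mathbb EY=\infty$. A
supremum of continuous linear functionals of a centred Gaussian vector is either
integrable or almost surely infinite, by the zero--one law and Fernique's theorem
\cite{Bog}. Hence $Y=\infty$ almost surely. With the data used for Part~II(a),
the infimum of the cost is then almost surely $-\infty$, whatever the penalty.

For the penalty $|u|^q$, the exact Brownian range is thus $\alpha>1/2$ and
$q\ge1$.
\end{example}

\section{Concluding remarks and open questions}

Within the scale $AC^\alpha$, no penalty can compensate for the failure of
complementary Young regularity, even at the endpoint $\alpha=1-1/p$. Above this
threshold, the growth needed from the penalty depends on whether the driver can
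concentrate its oscillation in short time intervals.

Apart from Proposition~\ref{prop:necH} and the Brownian example, our necessity
results concern whole classes of drivers. We have not determined the minimal
penalty for an individual driver in $\sV^p\setminus\sH^p$. The proofs also use
the boundedness of $b$ and $\lambda$, and the toy model shows that the H\"older
case can fail for unbounded $\lambda$. The extension to rough stochastic
differential equations proposed in \cite{CCI} is not treated here.

\appendix
\section{Existence and stability of the state process}

\begin{proof}[Proof of Lemma~\ref{lem:defect}]
Write $Q=[s,t]$, with midpoint $m$. In each term
$\lambda_w(x+\cE_{Q^-}(z),a)\,\zeta^w_{mt}$, expand $\lambda_w$ around $x$ to
order $N-|w|$, with integral remainder. Give $\zeta^w_{sm}$ and $\zeta^w_{mt}$
the degree $|w|$. In the Taylor polynomial, the terms of degree at most $N-|w|$
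add up to
\[
\sum_{0\le|w'|\le N-|w|}\lambda_{w'w}(z)\,\zeta^{w'}_{sm},
\qquad\text{where }\zeta^\emptyset=1 .
\]
Indeed, by Chow's theorem \cite[Chapter~7]{FV}, $\bz_{sm}$ is the truncated
signature of a Lipschitz path $\eta$. Let $y^\eps$ be the endpoint of the
solution of $dy=\eps\lambda(y,a)\,d\eta$ started at $x$. Both expressions are
obtained by expanding $\lambda_w(y^\eps,a)$ in $\eps$ to order $N-|w|$ and then
setting $\eps=1$.

By Chen's relation, all terms of degree at most $N$ in $\cD_Q$ now cancel. What
remains is a finite sum of monomials of degree at least $N+1$ in $\bz_{sm}$ and
$\bz_{mt}$. Their coefficients are products of $C_b^1$ functions of $z$ and of
components of the integrals
\[
\int_0^1(1-y)^{N-|w|}\,D_x^{N-|w|+1}\lambda_w\bigl(x+y\cE_{Q^-}(z),a\bigr)\,dy .
\]
Since $\lambda_w\in C_b^{N+2-|w|}$, \eqref{eq:euler} shows that these integrals
are bounded and Lipschitz in $(z,\bz)$. Both estimates follow.
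\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
We use the notation of the proof of Proposition~\ref{prop:growth}, which applies
to any solution.

\emph{Existence.} Choose lifts $\bz^m$ of smooth paths which are bounded in
$\sH^p$ and converge uniformly to $\bz$. Let $X^m$ be the solutions of the
corresponding ordinary differential equations. By Proposition~\ref{prop:growth},
a subsequence converges uniformly to a path $X$. Since $\gamma$ is
$\beta$-H\"older, $|\sigma_Q|\le C_\gamma|Q|^\beta$. Inserting this in
\eqref{eq:iter} with $n=0$ shows that the remainders of $X^m$ satisfy
$|R_Q|\le C_\gamma|Q|^{1+\delta}$ for every interval $Q$, uniformly in $m$. This
bound passes to the limit. Replacing $\gamma_Q$ by the value of $\gamma$ at the
left endpoint of $Q$ changes $R_Q$ by $O(|Q|^{\beta+1/p})$. Hence $X$ is a
solution.

\emph{Stability and uniqueness.} Let $X$ and $\tilde X$ be any two solutions for
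the respective data, and let $\Delta$ denote the difference of corresponding
quantities. Fix $Q_0=[s,t]$ and put
\[
\eps=\|\Delta\gamma\|_\infty+[\Delta\gamma]_\beta+\|\Delta\bz\|_{\sH^p},\qquad
A=\eps+\|\Delta X\|_{\infty;Q_0}.
\]
For $Q\subset Q_0$ we have $|\Delta z_Q|+|\Delta z'_Q|\le CA$ and
$|\Delta B_Q|\le CA|Q|$. Write $\cE_Q(z_1)-\cE_Q(z_0)$ as the integral of
$D\cE_Q$ along the segment from $z_0$ to $z_1$. Then \eqref{eq:euler} gives
\[
\bigl|\Delta\bigl(\cE_Q(z_1)-\cE_Q(z_0)\bigr)\bigr|
\le C|Q|^{1/p}\Bigl(|\Delta(z_1-z_0)|
+|z_1-z_0|\bigl(\eps+|\Delta z_0|+|\Delta z_1|\bigr)\Bigr).
\]
Together with \eqref{eq:args} and Lemma~\ref{lem:defect}, this yields
\begin{align*}
|\Delta U_Q|&\le C|Q|^{1/p}\bigl(|\Delta\sigma_Q|+A|\sigma_Q|\bigr),\\
|\Delta W_Q|&\le C|Q|^{1/p}\Bigl(|\Delta R_{Q^-}|+|\Delta\sigma_Q|
+A\bigl(|R_{Q^-}|+|Q|+|\sigma_Q|\bigr)\Bigr),\\
|\Delta\cD_Q(z_Q)|&\le CA|Q|^{\frac{N+1}p}.
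\end{align*}

Put $\hat\varrho_n=\sum_{Q\in\mathcal P_n}|\Delta R_Q|$. Take differences in
\eqref{eq:split} and sum over $\mathcal P_n$. Using \eqref{eq:sigma} for $\gamma$
and for $\Delta\gamma$, and \eqref{eq:rho}, we find
\[
\hat\varrho_n\le(1+Ch_n^{1/p})\,\hat\varrho_{n+1}+C_MAh_n^\delta .
\]
We also have $\hat\varrho_n\to0$, because $X$ and $\tilde X$ are solutions.
Iteration gives $|\Delta R_{Q_0}|\le C_MA|Q_0|^\delta$, and hence
\[
|\Delta X_t-\Delta X_s|\le C_M|t-s|^\delta
\bigl(\eps+\|\Delta X\|_{\infty;[s,t]}\bigr)
\qquad\text{for all }s<t .
\]
Choose $l>0$ with $C_Ml^\delta\le1/2$. Then
$\|\Delta X\|_{\infty;[s,t]}\le2|\Delta X_s|+\eps$ whenever $t-s\le l$. Applying
this on $\lceil S/l\rceil$ consecutive intervals proves the estimate. Uniqueness
is the case of equal data.
\end{proof}

\begin{thebibliography}{ACPS22}

\bibitem[ACPS22]{ACPS}
A.~Alberico, A.~Cianchi, L.~Pick and L.~Slav\'ikov\'a,
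Boundedness of functions in fractional Orlicz--Sobolev spaces,
arXiv:2207.10597.

\bibitem[AC20]{AC}
A.~L. Allan and S.~N. Cohen,
Pathwise stochastic control with applications to robust filtering,
\emph{Ann. Appl. Probab.} 30 (2020), 2274--2310.

\bibitem[Bog98]{Bog}
V.~I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.

\bibitem[CFO11]{CFO}
M.~Caruana, P.~K. Friz and H.~Oberhauser,
A (rough) pathwise approach to a class of non-linear stochastic partial
differential equations,
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 28 (2011), 27--46.

\bibitem[CCI24]{CCI}
T.~Cass, D.~Crisan and A.~Iannucci,
Pathwise optimal control and rough fractional Hamilton--Jacobi--Bellman
equations for rough-fractional dynamics, arXiv:2411.05488.

\bibitem[Dav08]{Davie}
A.~M. Davie,
Differential equations driven by rough paths: an approach via discrete
approximation, \emph{Appl. Math. Res. Express} (2008), abm009.

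\bibitem[DFG17]{DFG}
J.~Diehl, P.~K. Friz and P.~Gassiat,
Stochastic control with rough paths,
\emph{Appl. Math. Optim.} 75 (2017), 285--315.

\bibitem[FLZ24]{FLZ}
P.~K. Friz, K.~L\^e and H.~Zhang,
Controlled rough SDEs, pathwise stochastic control and dynamic programming
principles, arXiv:2412.05698.

\bibitem[FS21]{FS}
P.~K. Friz and B.~Seeger, Besov rough path analysis, arXiv:2105.05978.

\bibitem[FV06]{FV06}
P.~K. Friz and N.~Victoir,
A variation embedding theorem and applications,
\emph{J. Funct. Anal.} 239 (2006), 631--637.

\bibitem[FV10]{FV}
P.~K. Friz and N.~Victoir,
\emph{Multidimensional Stochastic Processes as Rough Paths},
Cambridge University Press, 2010.

\bibitem[Gom20]{G20}
M.~I. Gomoyunov,
Dynamic programming principle and Hamilton--Jacobi--Bellman equations for
fractional-order systems,
\emph{SIAM J. Control Optim.} 58 (2020), 3185--3211.

\bibitem[Gom24]{G24}
M.~I. Gomoyunov,
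On viscosity solutions of path-dependent Hamilton--Jacobi--Bellman--Isaacs
equations for fractional-order systems,
\emph{J. Differential Equations} 399 (2024), 335--362.

\bibitem[Gom26]{G26}
M.~I. Gomoyunov,
Path-dependent Hamilton--Jacobi equations: uniqueness results for viscosity
solutions defined via families of compact sets, arXiv:2604.25305.

\bibitem[You36]{Young}
L.~C. Young,
An inequality of the H\"older type, connected with Stieltjes integration,
\emph{Acta Math.} 67 (1936), 251--282.

\bibitem[Z\"ah98]{Zahle}
M.~Z\"ahle,
Integration with respect to fractal functions and stochastic calculus.~I,
\emph{Probab. Theory Related Fields} 111 (1998), 333--374.

\end{thebibliography}
\end{document}
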